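# UNEQUAL REPLICATION AND THE SCALAR MEAN OF DROPOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing each feature by $k$ independently masked copies makes dropout followed by normalization act almost as a scalar. We ask how close to scalar the mean output can be made with $k$ copies. Equal copies leave a non-scalar error of order $1/k$. We allow the copies to have unequal amplitudes and signed readout weights, while preserving the output without dropout. The norm of the readout and the variance of the squared radius may exceed their equal-copy values by any fixed factor larger than one. For RMS normalization, the optimal worst-case error is then $k^{-\Theta(k^{1/5})}$ at every keep probability except one half. At one half it is $k^{-\Theta(k^{1/3})}$. The bounds are uniform in the feature dimension and the input, and both the construction and the scalar are explicit. The lower bound combines a Müntz approximation problem with an arithmetic property of Bernoulli cumulants. Individual outputs keep their usual fluctuation bound of order $k^{-1/2}$.

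## 1 INTRODUCTION

Normalization divides all features by one random radius. If this radius were independent of the dropout noise in the numerator, the mean output would be an exact rescaling of the output without dropout. The two are dependent because they use the same mask, and this dependence changes the direction of the mean.

Anonymous (2026) studies the resulting scalar approximation and introduces a replication that preserves the network's predictions. With $k$ equal copies, individual outputs approach a scalar target at rate $k^{-1/2}$, and mean probabilities do so at rate $O(1/k)$. A Gaussian limit shows that the first rate generally cannot be improved.

Preserving the predictions does not require equal copies. Each copy has a share of the radius and a share of the numerator, and these can be chosen separately. We ask which choice makes the mean most nearly scalar, and how small the remaining error can be.

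**Contributions.** First, we construct a replication whose non-scalar error decreases faster than every power of $k$. The construction does not depend on the network or the input. It allows a residual bypass and dominant coordinates, and it extends to LayerNorm.

Second, we prove a matching lower bound for RMS normalization. Accuracy $\delta$ requires $\Theta(1/\delta)$ equal copies. With unequal copies, the required number has order
$$\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{5}.$$

Finally, we show that exactly one keep probability is exceptional. At $q=1/2$, the power $5$ becomes $3$. Complete proofs appear in Appendix A.

## 2 RELATED WORK

**Dropout followed by normalization.** The model, the radius ratio $T$, and equal replication are taken from Anonymous (2026). Theorems 7 and 15 and Corollary 16 of that paper are the closest earlier results. Ellmen et al. (2026) derive a first-order scalar correction for LayerNorm and RMSNorm and apply it to protein structure models. Neither work optimizes over replications. Widening that preserves the function goes back to Net2Net (Chen et al., 2016), and Foong et al. (2020) use identical copies to reduce dropout variance.

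**Extrapolation and unequal weights.** Our construction performs Richardson extrapolation inside one layer. Krebsbach et al. (2022) show that Chebyshev-type nodes and unequal sample allocation permit high-order extrapolation at controlled variance. Our quadratically spaced nodes follow this idea. Here the nodes also consume a shared radius budget, which determines the attainable order. Klartag & Sodin (2012) show that unequal weights can improve the Berry–Esseen rate.

**Regression and cumulants.** The cancellation conditions below are the classical conditions for zero regression of one linear form on another (Kagan et al., 1973). We determine how nearly they can hold for Bernoulli variables under a budget. Chen et al. (2020) bound gaps between nonzero cumulants of non-Gaussian laws. Our lower bound needs a different property: the orders of the abnormally small Bernoulli cumulants have a convergent sum of reciprocals.

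**Müntz approximation.** Contour integrals of Blaschke products, associated with Newman and von Golitschek, and comparison through Descartes' rule are standard tools for polynomials with prescribed exponents (Borwein & Erdélyi, 1995). We use both in Lemma 6.

## 3 FROM EQUAL COPIES TO WEIGHTED REPLICATION

**Local setting.** Fix a dimension $p\ge2$, a stabilizer $\varepsilon>0$, and a keep probability $q\in(0,1)$. Put $\rho=(1-q)/q$ and $q_*=\min(q,1-q)$. The representation is $h=x+u\in\mathbb R^p$, and dropout acts on $u$. Define
$$r_0^2=\|h\|_2^2+\varepsilon,\qquad \bar r^2=r_0^2+\rho\|u\|_2^2,\qquad T=\bar r/r_0.$$
With a linear head $A$ and a fixed shift $\ell_{\rm fix}$, the output without dropout is $\ell_0=\ell_{\rm fix}+Ah/r_0$.

**Replication schemes.** A *scheme* consists of weights $w_1,\dots,w_k>0$ and shares $\alpha_1,\dots,\alpha_k\in\mathbb R$ with $\sum_jw_j=\sum_j\alpha_j=1$. Its lift and readout are
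$$(Lv)_{ij}=\sqrt{w_j}\,v_i,\qquad (Kz)_i=\sum_j\frac{\alpha_j}{\sqrt{w_j}}\,z_{ij}.$$
Since $L^\top L=KL=I_p$, the representation $Lh$ with head $AK$ still produces $\ell_0$. Equal replication is the case $w_j=\alpha_j=1/k$.

Let $\beta_{ij}$ be independent Bernoulli$(q)$ variables and $\zeta_{ij}=\beta_{ij}/q-1$. The masked output is $\ell_\zeta=\ell_{\rm fix}+AY$, where
$$Z=Lh+\zeta\odot Lu,\qquad R^2=\|Z\|_2^2+\varepsilon,\qquad Y=KZ/R.$$
Set $\xi_i=\sum_j\alpha_j\zeta_{ij}$, $S_i=\sum_jw_j\beta_{ij}$, and $d_i=(x_i+u_i/q)^2-x_i^2$. Direct expansion gives
$$(KZ)_i=h_i+u_i\xi_i,\qquad R^2=\bar r^2+\sum_id_i(S_i-q).\tag{1}$$
In particular, every scheme has the same ratio $T$. Also $q_*|d_i|\le(1-q)x_i^2+q(x_i+u_i/q)^2$, so
$$\|d\|_2\le\|d\|_1\le\bar r^2/q_*.\tag{2}$$

**Costs.** We measure a scheme by
$$G=\sum_j\frac{\alpha_j^2}{w_j},\qquad H=k\sum_jw_j^2.$$
The gain $G$ equals $\|K\|_{\rm op}^2$, so $\|Y\|_2\le\sqrt G$. The factor $H$ multiplies the equal-copy variance of $R^2$. Both are at least one, and $G=H=1$ only for equal copies.

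A bound on the gain excludes a degenerate solution. One could read a single copy and let its weight tend to zero. The numerator would then become independent of the radius, but the norm of the readout would diverge.

**Scalar approximation objective.** The non-scalar error of a scheme is
$$\Delta=\sup_{x,u\in\mathbb R^p}\operatorname{dist}(\mathbb EY,\mathbb Rh).$$
For each input there is thus a scalar $a$ such that, for every head,
$$\|\mathbb E\ell_\zeta-\ell_{\rm fix}-a(\ell_0-\ell_{\rm fix})\|_2\le\|A\|_{\rm op}\,\Delta.$$
For $\Gamma\ge1$, let $\Delta_k(\Gamma)$ be the infimum of $\Delta$ over schemes with $k$ copies, $G\le\Gamma$, and $H\le\Gamma$. Positive constants $c,C$ depend only on $q$ and $\Gamma$ and may change between formulas.

**Proposition 1 (Nonnegative shares).** *If all $\alpha_j\ge0$, then $\Delta\ge q(1-q)/(48Gk)$. Equal copies satisfy $\Delta\le C/k$. Hence $\Delta_k(1)=\Theta(1/k)$.*

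A faster rate at bounded gain therefore requires negative shares.

## 4 ERROR BOUNDS FOR THE SCALAR MEAN

**Cancellation conditions.** Let $\psi(z)=\log(1-q+qe^z)=\sum_{n\ge1}\kappa_nz^n/n!$, and define the moments of a scheme by $M_n=\sum_j\alpha_jw_j^n$. Independence gives, for small $z$,
$$\frac{\mathbb E[\xi_ie^{zS_i}]}{\mathbb E[e^{zS_i}]}=\frac1q\sum_j\alpha_j\{\psi'(w_jz)-q\}=\frac1q\sum_{n\ge1}\kappa_{n+1}M_n\frac{z^n}{n!}.\tag{3}$$
If the first $t$ coefficients vanish, the numerator noise is uncorrelated with every polynomial of degree $t$ in $R^2$. We apply this to the Taylor polynomial of $y^{-1/2}$ at one:
$$f_t(y)=\sum_{n=0}^t\binom{2n}{n}4^{-n}(1-y)^n,\qquad a_t=\frac1T\,\mathbb Ef_t(R^2/\bar r^2).$$
The scalar $a_t$ requires no sampled masks, since the $n$th cumulant of $R^2$ is $\kappa_n\sum_jw_j^n\sum_id_i^n$ for $n\ge2$. Its first two values are $a_0=a_1=1/T$.

**Proposition 2 (Finite-dimensional bound).** *If $\kappa_{n+1}M_n=0$ for $1\le n\le t$, then every input satisfies*
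$$\Big\|\mathbb EY-a_t\frac h{r_0}\Big\|_2\le\sqrt G\left(\frac{(t+1)H\|d\|_2^2}{k\,\bar r^4}\right)^{\frac{t+1}2}\le\sqrt G\left(\frac{(t+1)H}{q_*^2\,k}\right)^{\frac{t+1}2}.\tag{4}$$

**Cancellation at small cost.** At $q=1/2$, the cumulants $\kappa_3,\kappa_5,\dots$ vanish, so only odd moments need to be cancelled. The next construction covers both cases through a step $s$.

**Proposition 3 (Explicit schemes).** *Let $s\in\{1,2\}$ and $0<\sigma\le1/10$. Let $t\ge1$ be an integer with $t^{1+2/s}\le\sigma^3k/4$. There is a scheme with $k$ copies such that $M_{1+sn}=0$ for $0\le n\le t$ and, with an absolute constant $C_0$,*
$$G\le1+C_0\sigma,\qquad H\le1+4\sigma+\frac{8\,t^{1+4/s}}{\sigma^4k},\qquad \|\alpha\|_2^2\le\frac{C_0}{\sigma k}.$$

Most copies in this scheme are equal. A small fraction are heavier and carry shares of alternating sign. About $t$ of them have weight of order $t^{2/s}/k$, which contributes $t^{1+4/s}/k$ to $H$. A bounded $H$ therefore allows $t\asymp k^{1/5}$ for $s=1$ and $t\asymp k^{1/3}$ for $s=2$.

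## 5 LIMITS ON CANCELLATION

From now on, $s=2$ if $q=1/2$ and $s=1$ otherwise. A competing scheme need not cancel any moment exactly. The first step shows that it must do so approximately.

**Lemma 4 (Small error forces small moments).** *There is an absolute $\theta>0$ such that every scheme with $G\le\Gamma$ satisfies*
$$|\kappa_{n+1}M_n|/n!\le C\,2^n\Delta^\theta\qquad(n\ge1).$$

This controls $M_n$ only when $\kappa_{n+1}$ is not too small. Put $z_m=\log\rho+(2m+1)\pi\mathrm i$ and
$$\Lambda=\{n\ge1:\ |\kappa_{n+1}|/n!\ge|z_2|^{-n-1}\}.$$
The leading asymptotic term of the cumulants vanishes along an arithmetic progression for a dense set of values of $q$. Each of these values could conceivably give a faster rate, as $q=1/2$ does. The next lemma excludes this.

**Lemma 5 (Small Bernoulli cumulants are rare).** *If $q=1/2$, then $\Lambda$ is the set of odd positive integers. Otherwise, $\Lambda$ omits at most $CM^{3/4}$ integers from $[1,M]$, for every $M\ge1$.*

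We then test the scheme against a polynomial whose exponents lie in $\Lambda$. It must be small at the light copies and vanish at the heavy ones.

**Lemma 6 (A test polynomial).** *Let $0<W\le1$, and let $\mathcal W\subset(0,1]$ be a finite set with $J$ points above $W$. Given $t\ge1$ and positive integers $n_1<\dots<n_{t+J}=D$, there is a real polynomial $f(y)=1+\sum_ib_iy^{n_i}$ with $|b_i|\le2(15/W)^D$ and*
$$\sqrt y\,|f(y)|\le\sqrt W\prod_{i=1}^t\frac{n_i}{n_i+1}\qquad(y\in\mathcal W).$$

**Proposition 7 (Lower bound from the heavy copies).** *There is $c_1=c_1(q,\Gamma)\in(0,1]$ with the following property. Let $k\ge2$, $G\le\Gamma$, $t\ge1$, and $W=c_1t^{2/s}/k\le1$. If at most $J$ weights exceed $W$, then $\Delta\ge k^{-C(t+J)}$.*

## 6 OPTIMAL RATES IN THE TWO REGIMES

The bound on $H$ limits the number of heavy copies. Propositions 2, 3, and 7 then give matching rates.

**Theorem 8 (Optimal replication).** *Fix $q\in(0,1)$ and $\Gamma>1$. Let $\gamma=1/5$ if $q\ne1/2$, and $\gamma=1/3$ if $q=1/2$. For all $k\ge C$, $p\ge2$, and $\varepsilon>0$,*
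$$k^{-Ck^{\gamma}}\le\Delta_k(\Gamma)\le k^{-ck^{\gamma}}.$$
*The upper bound holds for a scheme from Proposition 3 with the scalar $a_t=T^{-1}(1+O(1/k))$. The same scheme satisfies $\mathbb E\|Y-h/\bar r\|_2^2\le C/k$ for every input.*

The rate is $1/k$ at $\Gamma=1$ and faster than every power at each $\Gamma>1$. Removing the radius budget changes the exponents, but $q=1/2$ remains the only exception.

**Corollary 9 (Gain constraint alone).** *Fix $q\in(0,1)$ and $\Gamma>1$. Let $\gamma'=1/3$ if $q\ne1/2$, and $\gamma'=1/2$ if $q=1/2$. For $k\ge C$, the infimum of $\Delta$ over schemes with $G\le\Gamma$ lies between $\exp(-Ck^{\gamma'}\log k)$ and $\exp(-ck^{\gamma'})$.*

**Extension to LayerNorm.** Let $P$ be the centering projector on $\mathbb R^p$. Apply $P$ before the lift, and split copy $j$ into two copies with amplitudes $\pm\sqrt{w_j/2}$ and shares $\alpha_j/2$. Each readout coefficient is again the share divided by the amplitude.

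**Proposition 10 (LayerNorm).** *This replication preserves the LayerNorm output without dropout and has gain $G$. For every $q$, every $\Gamma>1$, and $k\ge C$, some scheme with $G,H\le\Gamma$ makes the mean readout lie within $k^{-ck^{1/5}}$ of $\mathbb RPh$ for every input.*

## 7 CONCLUSION

The $1/k$ error in the direction of the mean can be removed by choosing the copies differently. An arbitrarily small increase in gain and radius variance gives a faster-than-polynomial rate, whose exponent depends only on whether the mask is symmetric.

The rates are asymptotic in $k$, and we have not optimized the constants or tested the schemes in trained networks. They concern mean outputs before softmax. The lower bound covers RMS replication and does not address widenings that mix coordinates. Corollary 9 leaves a logarithmic gap in the exponent.

## A COMPLETE PROOFS

### A.1 STANDARD TOOLS

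**(T1) Moments.** For independent Bernoulli$(q)$ variables $\beta_l$ and $n\ge1$, we have $\|\sum_lv_l(\beta_l-q)\|_{L^n}\le\sqrt n\,\|v\|_2$. This follows from symmetrization and Khintchine's inequality.

**(T2) Two-constants theorem** (Ransford, 1995). There is an absolute $\theta\in(0,1)$ with the following property. If $F$ is holomorphic near $|z|\le3/4$, bounded by one on that disc, and bounded by $\delta$ on $[1/8,1/4]$, then $|F|\le\delta^\theta$ on $|z|=1/2$.

**(T3) Polynomials** (Borwein & Erdélyi, 1995).

- A nonzero real combination of $m$ distinct powers of $y$ has at most $m-1$ positive zeros, counted with multiplicity.
- On a compact interval in $(0,\infty)$, a continuous function outside their span has a best uniform approximation from that span, and the error alternates in sign at $m+1$ points.
- A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^D$ on $\mathbb C$.

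**(T4) Roots of unity** (Washington, 1997). Let $v_3$ be a valuation above $3$ on a cyclotomic field, with $v_3(3)=1$. For a root of unity $\omega\ne1$, we have $v_3(1-\omega)\le1/2$. This valuation is zero unless the order of $\omega$ is a power of $3$.

### A.2 PROOFS FOR THE UPPER BOUNDS

*Proof of Proposition 2.* By (3), $\mathbb E[\xi_iS_i^n]=0$ for $0\le n\le t$. Masks of different coordinates are independent, so (1) gives $\mathbb E[\xi_iR^{2n}]=0$ for the same $n$. With $y=R^2/\bar r^2$, it follows that
$$\mathbb E[Y\sqrt y\,f_t(y)]=\mathbb E[KZf_t(y)]/\bar r=a_th/r_0.$$

To bound the remainder, let $B=\sin^2\Theta$ with $\Theta$ uniform on $[0,\pi]$. Then $\mathbb EB^n=\binom{2n}n4^{-n}$, and $\mathbb E(1-(1-y)B)^{-1}=y^{-1/2}$ for each fixed $y>0$. The finite geometric sum gives
$$y^{-1/2}-f_t(y)=(1-y)^{t+1}\,\mathbb E\frac{B^{t+1}}{1-(1-y)B}.$$
The denominator is positive and $0\le B\le1$. Hence
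$$|1-\sqrt y\,f_t(y)|\le|1-y|^{t+1}\qquad(y>0).\tag{5}$$
Since $\|Y\|_2\le\sqrt G$, the error in (4) is at most $\sqrt G\,\mathbb E|1-R^2/\bar r^2|^{t+1}$. Apply (T1) with coefficients $d_iw_j/\bar r^2$, and then (2). □

*Proof of Proposition 3.* Let $\mathcal X=\{1/2,1^2,2^2,\dots,t^2\}$, so that $\sum_{\nu\in\mathcal X}1/\nu<4$. For $\nu\in\mathcal X$, set
$$y_\nu=2\sigma^{-2}\nu^{1/s}\ge\sigma^{-2},\qquad \mathcal L_\nu=\prod_{\mu\in\mathcal X\setminus\{\nu\}}\frac{y_\mu^s-1}{y_\mu^s-y_\nu^s},\qquad g_\nu=-\frac{\mathcal L_\nu}{y_\nu}.$$
The numbers $\mathcal L_\nu$ are the Lagrange basis polynomials of the nodes $y_\nu^s$, evaluated at one. Thus
$$1+\sum_\nu g_\nu y_\nu^{1+sn}=0\qquad(0\le n\le t).\tag{6}$$

We claim that $|\mathcal L_\nu|\le\prod_{\mu\ne\nu}\mu/|\mu-\nu|\le2/\nu$. For $\nu=l^2$, the other squares contribute $2(t!)^2/\{(t-l)!(t+l)!\}\le2$, and $\mu=1/2$ contributes $1/(2l^2-1)\le1/\nu$. For $\nu=1/2$, the product is at most $2\prod_{l\ge2}(1-l^{-2})^{-1}=4$.

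Give group $\nu$ exactly $k_\nu=\lceil\sigma k/(\nu y_\nu^2)\rceil$ copies. The hypothesis on $t$ yields
$$\sum_\nu k_\nu\le\sum_\nu k_\nu y_\nu\le4\sigma k+4\sigma^{-2}t^{1+2/s}\le5\sigma k.$$
The remaining $k_*\ge(1-5\sigma)k$ copies form one further group, with $y_*=g_*=1$. Put $U=k_*+\sum_\nu k_\nu y_\nu$ and $Q=1+\sum_\nu g_\nu$. Then $k\le U\le(1+5\sigma)k$ and $|Q-1|\le8\sigma^2$.

In every group, including the last, give each copy weight $y_\nu/U$ and share $g_\nu/(Qk_\nu)$. This defines a scheme, and (6) gives the vanishing moments. Moreover $g_\nu^2/k_\nu\le4/(\sigma k\nu)$ for $\nu\in\mathcal X$. Therefore
$$\|\alpha\|_2^2\le\frac1{Q^2}\Big(\frac1{k_*}+\frac{16}{\sigma k}\Big),\qquad G\le\frac U{Q^2}\Big(\frac1{k_*}+\frac{16\sigma}k\Big),\qquad H\le1+4\sigma+\frac1k\sum_\nu y_\nu^2.$$
These imply the three stated bounds. □

### A.3 PROOFS FOR THE LOWER BOUNDS

**A family of inputs.** Write $\xi=\xi_1$ and $S=S_1\in[0,1]$, and define
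$$F(z)=\mathbb E[\xi(1+zS)^{-1/2}],\qquad|z|<1.$$
Choose any $\lambda\ge\sqrt\varepsilon$. For $z\in[1/8,1/4]$, take $x=\lambda e_2$ and $u=q\sqrt{z(\lambda^2+\varepsilon)}\,e_1$. Then $R^2=(\lambda^2+\varepsilon)(1+zS)$ and
$$\mathbb EY=h\,\mathbb ER^{-1}+q\sqrt z\,F(z)\,e_1.$$
Since $\operatorname{dist}(e_1,\mathbb Rh)=\lambda/\|h\|_2\ge\sqrt{2/3}$, we obtain
$$|F(z)|\le4\Delta/q\qquad(1/8\le z\le1/4).\tag{7}$$
These inputs can be arbitrarily large compared with the stabilizer.

*Proof of Proposition 1.* Let $g(y)=(1+y/4)^{-1/2}$ and $S^{(j)}=S-w_j\beta_{1j}$. Conditioning on all masks but one gives
$$F(1/4)=(1-q)\sum_j\alpha_j\,\mathbb E[g(S^{(j)}+w_j)-g(S^{(j)})].$$
On $[0,1]$ we have $g'\le-1/12$. For nonnegative shares, (7) thus gives $\Delta\ge q(1-q)M_1/48$. Jensen's inequality and Cauchy–Schwarz give $M_1^{-1/2}\le\sum_j\alpha_jw_j^{-1/2}\le\sqrt{kG}$, which proves the lower bound.

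For equal copies, $\mathbb E[\xi_iS_i]=(1-q)/k$. Applying (5) with $t=1$ gives
$$\Big\|\mathbb EY-\frac h{\bar r}+\frac{1-q}{2k\bar r^3}\,u\odot d\Big\|_2\le\mathbb E(1-R^2/\bar r^2)^2\le\frac2{q_*^2k}.$$
By (2), $\|u\odot d\|_2\le\bar r^3/(q_*\sqrt\rho)$. Hence $\Delta\le C/k$. □

*Proof of Lemma 4.* On $|z|\le3/4$, we have $|F|\le2\mathbb E|\xi|\le2\sqrt\rho\,\|\alpha\|_2\le2\sqrt{\rho\Gamma}$. By (7) and (T2), $|F|\le C\Delta^\theta$ on $|z|=1/2$.

The $n$th Taylor coefficient of $F$ has modulus $\binom{2n}n4^{-n}|\mathbb E\xi S^n|\ge2^{-n}|\mathbb E\xi S^n|$. Cauchy's estimate gives $|\mathbb E\xi S^n|\le C4^n\Delta^\theta$. Consequently $|\mathbb E\xi e^{zS}|\le C\Delta^\theta$ for $|z|\le1/2$. On that disc, $|\mathbb Ee^{zS}|\ge2-e^{1/2}>1/3$. Cauchy's estimate for the quotient (3) finishes the proof. □

*Proof of Lemma 5.* The partial fraction expansion
$$\psi''(z)=\frac1{4\cosh^2((z-\log\rho)/2)}=-\sum_{m\in\mathbb Z}(z-z_m)^{-2}$$
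gives, with $\phi_m=\arg z_m$ and $N\ge2$,
$$\frac{\kappa_N}{(N-1)!}=-2\sum_{m\ge0}|z_m|^{-N}\cos N\phi_m.$$
If $q=1/2$, every $\phi_m$ in this sum equals $\pi/2$, and the claim follows.

Suppose $q\ne1/2$. Then $\phi_0\ne\pi/2$ and $\tan\phi_1=3\tan\phi_0$. Put $E=\{n+1:n\ge1,\ n\notin\Lambda\}$ and $\tau=|z_1/z_0|>1$. Since $\sum_{m\ge2}|z_2/z_m|^n\le C$ for $n\ge2$,
$$|\tau^n\cos n\phi_0+\cos n\phi_1|\le Ce^{-cn}\qquad(n\in E).\tag{8}$$

By dyadic summation, it suffices to show that $E_M=E\cap[M,2M]$ has at most $3M^{3/4}$ elements for large $M$. Suppose it has more, and let $N_*=\max E_M$. At least $M^{3/4}+1$ elements are at most $N_*-M^{3/4}$. Two of these, $N<N'$, have difference $b\le M^{1/4}$.

*Rational approximation.* Suppose an angle $\phi$ satisfies $|\cos N\phi|,|\cos N'\phi|\le\eta\le M^{-2}$. Then $|\sin b\phi|\le2\eta$, so some $\vartheta\in(\pi/b)\mathbb Z$ has $|\phi-\vartheta|\le\pi\eta$. Every nonzero value of $|\cos n\vartheta|$ is at least $\sin(\pi/2b)\ge1/b$. For large $M$ we have $(1+2\pi M)\eta<1/b$. It follows that $\cos n\vartheta=0$ whenever $1\le n\le2M$ and $|\cos n\phi|\le\eta$.

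*The first angle.* By (8), $|\cos n\phi_0|\le C\tau^{-M}$ throughout $E_M$. The preceding observation gives $\vartheta_0\in(\pi/b)\mathbb Z$ with $|\phi_0-\vartheta_0|\le C\tau^{-M}$ and $\cos n\vartheta_0=0$ on $E_M$. Hence $|\cos n\phi_0|=\sin(n|\phi_0-\vartheta_0|)$ is nondecreasing on $E_M$.

*The second angle.* For $n\in\{N,N'\}$, this monotonicity and (8) at $N_*$ give
$$\tau^n|\cos n\phi_0|\le\tau^{-M^{3/4}}\tau^{N_*}|\cos N_*\phi_0|\le C\tau^{-M^{3/4}}.$$
Using (8) again, $|\cos n\phi_1|\le Ce^{-cM^{3/4}}$ for these two values of $n$. We obtain $\vartheta_1\in(\pi/b)\mathbb Z$ with $|\phi_1-\vartheta_1|\le Ce^{-cM^{3/4}}$ and $\cos N\vartheta_1=0$.

*An arithmetic contradiction.* The numbers $\omega_j=e^{2\mathrm i\vartheta_j}$ are $b$th roots of unity. Since $\omega_1^N=-1$, the order of $\omega_1$ is even. Since $\phi_0\ne\pi/2$, we have $\omega_0\ne-1$ for large $M$. Consider the algebraic integer
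$$\chi=(\omega_1-1)(\omega_0+1)-3(\omega_0-1)(\omega_1+1).$$
The relation $\tan\phi_1=3\tan\phi_0$ says that this expression vanishes when each $\omega_j$ is replaced by $e^{2\mathrm i\phi_j}$. Thus $|\chi|\le Ce^{-cM^{3/4}}$.

The number $\chi$ has at most $b$ conjugates, each of modulus at most $16$. Its norm is therefore an integer of modulus at most $Ce^{-cM^{3/4}}16^{M^{1/4}}<1$, so $\chi=0$. By (T4), however, the first product in $\chi$ has valuation at most $1/2$, while the second is divisible by $3$. This is a contradiction. □

*Proof of Lemma 6.* We first control the light copies, then insert zeros at the heavy copies, and finally bound the coefficients.

*Light copies.* Put $B(z)=\prod_{i\le t}(n_i+\frac12-z)/(n_i+\frac12+z)$ and $\Pi=B(\frac12)=\prod_{i\le t}n_i/(n_i+1)$. For $0<y\le1$, the function
$$z\longmapsto\frac{\Pi\,y^z}{B(z)(z^2-1/4)}$$
is $O(|z|^{-2})$ at infinity in the right half-plane. Its residues there sum to $\sqrt y\,f_0(y)$, where $f_0$ belongs to the real affine space $\mathcal A=1+\operatorname{span}(y^{n_1},\dots,y^{n_t})$. Since $|B|=1$ on the imaginary axis,
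$$\sqrt y\,|f_0(y)|\le\frac\Pi{2\pi}\int_{\mathbb R}\frac{dv}{v^2+1/4}=\Pi.$$
Let $w_-=\min(\mathcal W\cup\{W/2\})$, and choose $f\in\mathcal A$ minimizing $\max_{[w_-,W]}\sqrt y\,|f(y)|$. Comparison with $f_0(y/W)$ bounds this maximum by $\sqrt W\,\Pi$. By alternation in (T3), $f$ has $t$ distinct zeros in $(0,W)$.

*Heavy copies.* Suppose $f\in1+\operatorname{span}(y^{n_1},\dots,y^{n_m})$ has $m$ distinct zeros in $(0,v)$. By (T3), these zeros are simple and $f$ has no other positive zeros. Choose a nonzero $g\in\operatorname{span}(y^{n_1},\dots,y^{n_{m+1}})$ vanishing at them. Then $\varphi=g/f$ is analytic on $[0,\infty)$ and $\varphi(0)=0$.

If $\varphi$ took a value $a$ at two positive points, then $g-af=f(\varphi-a)$ would have at least $m+2$ positive zeros with multiplicity. By (T3), $g=af$. Evaluation at zero would give $a=0$ and $g=0$. Hence $\varphi$ is strictly monotone, and
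$$\tilde f=f-\frac g{\varphi(v)}=f\Big(1-\frac\varphi{\varphi(v)}\Big)$$
satisfies $|\tilde f|\le|f|$ on $[0,v]$. It has constant term one, keeps the old zeros, and vanishes at $v$. Apply this step to the $J$ points above $W$ in increasing order. The resulting polynomial vanishes at those points and retains the bound on $[w_-,W]$.

*Coefficients.* The final polynomial is bounded by $\sqrt2$ on $[W/2,W]$. The growth bound in (T3), with $z=4y/W-3$, bounds it by $\sqrt2(15/W)^D$ on $|y|=1$. Cauchy's estimate gives the bound on $b_i$. □

*Proof of Proposition 7.* List $\Lambda$ as $n_1<n_2<\cdots$. Lemma 5 gives
$$n_i\le Ci,\qquad\prod_{i\le t}\frac{n_i}{n_i+1}\le Ct^{-1/s}.$$
For $s=2$, the product is $\prod_{i\le t}(1-\frac1{2i})$. For $s=1$, use $\prod_{n\le t}\frac n{n+1}=\frac1{t+1}$ and $\sum_{n\notin\Lambda}1/n<\infty$.

Apply Lemma 6 to the set of weights. The resulting polynomial $f$ has degree at most $D\le C(t+J)$. Cauchy–Schwarz gives
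$$\Big|1+\sum_ib_iM_{n_i}\Big|^2=\Big|\sum_j\alpha_jf(w_j)\Big|^2\le G\sum_jw_jf(w_j)^2\le CkWt^{-2/s}=Cc_1.$$
Choose $c_1$ so that the right side is at most $1/4$. By Lemma 4 and the definition of $\Lambda$, we have $|M_{n_i}|\le C^D\Delta^\theta$ for $n_i\le D$. Since $W\ge c_1/k$,
$$\frac12\le\sum_i|b_iM_{n_i}|\le2D\,(15k/c_1)^DC^D\Delta^\theta.$$
Rearranging proves the claim. □

### A.4 PROOFS FOR THE OPTIMAL RATES

*Proof of Theorem 8.* We have $\gamma=s/(s+4)$. For the lower bound, take $t=\lceil k^\gamma\rceil$ in Proposition 7. Then $W\le1$ for large $k$, and the number of weights above $W$ is at most
$$\frac H{kW^2}\le\frac{\Gamma k}{c_1^2t^{4/s}}\le Ct.$$
Thus $\Delta\ge k^{-Ck^\gamma}$.

For the upper bound, fix $\sigma\le1/10$ with $1+\max(C_0,5)\sigma\le\Gamma$. Take $t=\lfloor(\sigma^5k/8)^\gamma\rfloor$. For large $k$, Proposition 3 gives a scheme with $G,H\le\Gamma$ that satisfies the hypothesis of Proposition 2. Also $(t+1)\Gamma/(q_*^2k)\le k^{-1/2}$ for large $k$. Equation (4) gives $\Delta\le\sqrt\Gamma\,k^{-(t+1)/4}$.

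By (T1), $|Ta_t-1|\le\sum_{n=2}^t\{n\Gamma/(q_*^2k)\}^{n/2}=O(1/k)$. Finally,
$$Y-\frac h{\bar r}=Y\Big(1-\frac R{\bar r}\Big)+\frac{KZ-h}{\bar r}.$$
The first term has mean square at most $G\,\mathbb E(1-R^2/\bar r^2)^2\le C/k$. The second has mean square $\rho\|u\|_2^2\|\alpha\|_2^2/\bar r^2\le C/k$. □

*Proof of Corollary 9.* We have $\gamma'=s/(s+2)$. Take $t=\lceil k^{\gamma'}\rceil$ in Proposition 7. At most $1/W\le Ct$ weights exceed $W$, which proves the lower bound.

For the upper bound, keep $\sigma$ as above and take $t=\lfloor c_2k^{\gamma'}\rfloor$ with a small constant $c_2$. Proposition 3 applies and gives
$$(t+1)H/k\le o(1)+16\sigma^{-4}c_2^{2+4/s}\le q_*^2e^{-2}$$
for large $k$. Equation (4) gives $\Delta\le\sqrt\Gamma e^{-(t+1)}$. □

*Proof of Proposition 10.* The lift includes $P$, so we may assume that $x$ and $u$ are centered. Index the $2k$ amplitudes and shares by $\lambda_l$ and $\alpha'_l$. The opposite signs give $\mathbf1^\top Lv=0$ and $K\mathbf1=0$. Centering therefore affects neither the unmasked lift nor the readout. The output without dropout is preserved, the gain is $\sum_l(\alpha'_l/\lambda_l)^2=G$, and again $\|Y\|_2\le\sqrt G$.

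The masked squared radius is $R^2=R_1^2-V^2$, where
$$R_1^2=\|Z\|_2^2+\varepsilon,\qquad V=(2kp)^{-1/2}\sum_{i,l}\lambda_lu_i\zeta_{il}.$$
Use Proposition 3 with step one, with $\sigma$ as above and $t=\lfloor(\sigma^5k/8)^{1/5}\rfloor$. Then $\sum_l\alpha'_l\lambda_l^n=0$ for $1\le n\le2t$, by symmetry for odd $n$ and by construction for even $n$. With $\xi_i=\sum_l\alpha'_l\zeta_{il}$, the calculation in (3) gives
$$\frac{\mathbb E[\xi_ie^{zR_1^2+z'V}]}{\mathbb E[e^{zR_1^2+z'V}]}=\frac1q\sum_l\alpha'_l\Big\{\psi'\Big(zd_i\lambda_l^2+\frac{z'u_i\lambda_l}{q\sqrt{2kp}}\Big)-q\Big\}.$$
This series contains no monomial $z^az'^b$ with $2a+b\le2t$, and multiplication by the denominator preserves that property. Hence $\mathbb E[\xi_iR_1^{2a}V^b]=0$ for these exponents, and $\mathbb E[\xi_iR^{2n}]=0$ for $0\le n\le t$.

Keep $\bar r^2=\mathbb ER_1^2$. By (T1) and (2),
$$\|1-R^2/\bar r^2\|_{L^{t+1}}\le C\sqrt{t/k}+Ct/k\le C\sqrt{t/k}.$$
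The argument based on (5) now bounds the distance from $\mathbb EY$ to $\mathbb RPh$ by $\sqrt\Gamma\,(Ct/k)^{(t+1)/2}\le k^{-ck^{1/5}}$. □
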